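\documentclass[letterpaper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bbm,fullpage,hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\pt}{\partial_t}
\newcommand{\pnu}{\partial_\nu}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\nG}{\nabla_\Gamma}

\title{A sharp logarithmic lead time for insensitizing a tangential gradient sentinel under dynamic boundary conditions}
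\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the heat equation in a smooth bounded domain, with absorption of order $p\ge2$ in the bulk, absorption of order $q>1$ in a dynamic boundary condition, and no linear potentials. The sentinel observes the state in part of the bulk and its tangential gradient on part of the boundary. For a range of exponents, Santos, Carre\~no and Morales obtained insensitizing controls when the source is small. We show that smallness cannot be removed, for any time horizon and any interior control region. We then consider sources acting in a final window of fixed length that starts at time $t_0$. Assume that the control region meets the observation region, has negligible boundary and does not disconnect the domain, and that the observed part of the boundary is Lipschitz. Then the largest $L^2$ ball of sources that can all be insensitized has radius $\exp((\gamma\mu+o(1))t_0)$ as $t_0\to\infty$. Here $\gamma=\max\{\frac{q+1}2,\frac{p+3}4\}$, and $\mu$ is the principal eigenvalue of the linearization at the steady state produced by an infinite control. The obstruction is due to the tangential gradient. If it is replaced by the boundary value and $q\ge2$, one finite $t_0$ suffices for sources of every size.
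\end{abstract}

\section{Introduction}

Let $\Omega$ be a bounded connected open subset of $\mathbb{R}^d$, $d\ge2$, whose boundary $\Gamma$ is of class $C^\infty$. Given $T>0$, $\omega\subseteq\Omega$ and $\cG\subseteq\Gamma$, we denote by $Q$, $\Sigma$, $Q_\omega$ and $\Sigma_\cG$ the products of $\Omega$, $\Gamma$, $\omega$ and $\cG$ with $(0,T)$. We study the system
\begin{align}\label{eq:state}
\begin{cases}
\pt y-\Delta y+|y|^{p-1}y=f+\one_\omega v&\text{in }Q,\\
\pt y_\Gamma+\pnu y-\Delta_\Gamma y_\Gamma+|y_\Gamma|^{q-1}y_\Gamma=f_\Gamma&\text{on }\Sigma,\\
y|_\Gamma=y_\Gamma&\text{on }\Sigma,\\
(y,y_\Gamma)(\cdot,0)=\tau(\zeta,\zeta_\Gamma)&\text{in }\Omega\times\Gamma.
\end{cases}
\end{align}
The source $(f,f_\Gamma)\in L^2(Q)\times L^2(\Sigma)$ is known, $v\in L^2(Q_\omega)$ is the control, and $\tau(\zeta,\zeta_\Gamma)$ is an unknown small perturbation of the null initial state. As usual, $\pnu$ is the outward normal derivative, $\nG$ the tangential gradient and $\Delta_\Gamma$ the Laplace--Beltrami operator.

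For open sets $\cO\subseteq\Omega$ and $\cG\subseteq\Gamma$, we compare the two sentinels
\begin{align}
\Phi&:=\frac12\iint_{Q_\cO}|y|^2\,dx\,dt+\frac12\iint_{\Sigma_\cG}|\nG y_\Gamma|^2\,dS\,dt,\\
\cJ&:=\frac12\iint_{Q_\cO}|y|^2\,dx\,dt+\frac12\iint_{\Sigma_\cG}|y_\Gamma|^2\,dS\,dt.
\end{align}

\begin{definition}\label{def:ins}
A control $v\in L^2(Q_\omega)$ insensitizes $\Phi$ for the source $(f,f_\Gamma)$ if $\partial_\tau\Phi|_{\tau=0}=0$ for every $(\zeta,\zeta_\Gamma)\in L^2(\Omega)\times L^2(\Gamma)$. The definition for $\cJ$ is the same.
\end{definition}

This notion goes back to Lions \cite{Lions}. For heat equations with Dirichlet conditions, Bodart and Fabre \cite{BF} solved the approximate problem and de Teresa \cite{dT} the exact one. Restrictions on the initial state were found in \cite{dT,dTZ}, and Guerrero \cite{Gue} treated a sentinel involving the gradient. Bodart, Gonz\'alez-Burgos and P\'erez-Garc\'ia \cite{BGP} obtained insensitizing controls for slightly superlinear reactions. They also proved a negative result for certain superlinear reactions, with Dirichlet conditions and a sentinel of order zero. That is the closest predecessor of our counterexample that we know.

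For dynamic boundary conditions, null controllability is due to Maniar, Meyries and Schnaubelt \cite{MMS}, and the sentinel $\cJ$ was studied by Zhang, Yin and Gao \cite{ZYG}. The sentinel $\Phi$ was introduced by Santos, Carre\~no and Morales \cite{SCM}, who also allow bounded linear potentials. They assume that $\omega\cap\cO\ne\emptyset$, $d\in\{2,3\}$ and $p,q>5/2$, with $p,q\le4$ if $d=3$. Their main theorem provides $M_1,\delta>0$ such that $\Phi$ can be insensitized whenever
\begin{align}\label{eq:small}
\|e^{M_1/t}(f,f_\Gamma)\|_{L^2(Q)\times L^2(\Sigma)}\le\delta .
\end{align}

The constant $\delta$ comes from a local inversion theorem. Since \eqref{eq:state} is monotone and its solutions never blow up, one may hope to dispense with it. We prove that this is impossible, and we determine the exact exponential rate at which the admissible size of the source grows when the control is given time to act in advance. On this question $\Phi$ and $\cJ$ behave differently, which the local theory does not reveal. We are not aware of an earlier sharp result on the size of insensitizable sources.

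\subsection{Functional setting}

We identify a pair $(u,u_\Gamma)$ with one function $u$ on $\Ob$, and we equip $\Ob$ with the measure $dm=dx|_\Omega+dS|_\Gamma$. In particular, $f$ now denotes the pair $(f,f_\Gamma)$. We put $\LL^r:=L^r(\Ob,m)$, and we write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and the scalar product of $\LL^2$. Let
\begin{gather*}
\HH^k:=\{(u,u_\Gamma)\in H^k(\Omega)\times H^k(\Gamma):u|_\Gamma=u_\Gamma\},\\
\mathbb{X}:=C([0,T];\LL^2)\cap L^2(0,T;\HH^1),\qquad \mathbb{E}:=H^1(0,T;\LL^2)\cap L^2(0,T;\HH^2).
\end{gather*}
The form
\[
\cE(u,\varphi):=\int_\Omega\nabla u\cdot\nabla\varphi\,dx+\int_\Gamma\nG u\cdot\nG\varphi\,dS,\qquad u,\varphi\in\HH^1,
\]
defines the self-adjoint operator $\cA u=(-\Delta u,\pnu u-\Delta_\Gamma u)$ with domain $\HH^2$, see \cite{MMS}. We set
\[
g(u):=(|u|^{p-1}u,|u_\Gamma|^{q-1}u_\Gamma),\qquad g'(u):=(p|u|^{p-1},q|u_\Gamma|^{q-1}).
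\]
Then \eqref{eq:state} becomes
\begin{align}\label{eq:abs}
\pt y+\cA y+g(y)=F,\qquad F:=f+\one_\omega v,
\end{align}
with $y(0)=\tau\zeta$. We write $D\Phi(F)\zeta:=\partial_\tau\Phi|_{\tau=0}$, and $\mathbf 1$ for the constant function $1$ on $\Ob$. By Lemma \ref{lem:der}, $D\Phi(F)$ is a bounded linear form on $\LL^2$. Thus Definition \ref{def:ins} agrees with the definition in \cite{SCM}, where the two components of the initial state are perturbed separately.

\subsection{Main results}

We use three hypotheses. The first is assumed everywhere, and the other two only where stated.
\begin{itemize}
\item[\textbf{(H1)}] $p\ge2$ and $q>1$. The sets $\omega\Subset\Omega$ and $\cG\subseteq\Gamma$ are open and nonempty, and $\cO\subseteq\Omega$ is open.
\item[\textbf{(H2)}] $\Omega\setminus\overline\omega$ is connected and $\partial\omega$ has Lebesgue measure zero.
\item[\textbf{(H3)}] $\omega\cap\cO\neq\emptyset$, and $\cG$ is a Lipschitz open subset of $\Gamma$, possibly $\Gamma$ itself.
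\end{itemize}
For instance, \textbf{(H2)} and \textbf{(H3)} hold if $\omega\Subset\Omega$ is a ball that meets $\cO$ and $\cG=\Gamma$.

Define the exponents
\begin{align}
\kappa:=\max\Big\{q,\frac{p+1}2\Big\},\qquad \gamma:=\frac{\kappa+1}2=\max\Big\{\frac{q+1}2,\frac{p+3}4\Big\}.
\end{align}
For an integer $k\ge1$, let $U_k$ be the solution of $\cA U_k+g(U_k)=k\one_\omega$, and set
\begin{align}\label{eq:mu}
\mu_k:=\min_{\varphi\in\HH^1,\ \|\varphi\|=1}\Big(\cE(\varphi,\varphi)+\int_{\Ob}g'(U_k)\varphi^2\,dm\Big),\qquad \mu:=\lim_{k\to\infty}\mu_k .
\end{align}
We shall see that $0<\mu<\infty$. The limit of $U_k$ is infinite in $\omega$ and finite outside $\overline\omega$, and $\mu$ is the principal eigenvalue of the linearization at this limit.

Fix $T_1>0$, and for $t_0\ge0$ let $T:=t_0+T_1$. We consider the sources
\[
\mathcal F(t_0,A):=\{f\in L^2(0,T;\LL^2):\ f=0\text{ for }t<t_0,\ \|f\|_{L^2(0,T;\LL^2)}\le A\}.
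\]
If $t_0>0$, the weighted norm in \eqref{eq:small} is finite for these sources, whatever $M_1$ is. Only their size is at issue. Let
\[
\delta_\Phi(t_0):=\sup\{A\ge0:\ \Phi\text{ can be insensitized for every }f\in\mathcal F(t_0,A)\},
\]
and define $\delta_\cJ(t_0)$ in the same way.

\begin{theorem}\label{thm:main}
Assume \textbf{(H1)}--\textbf{(H3)} and fix $T_1>0$. Then
\[
\lim_{t_0\to\infty}\frac{\log\delta_\Phi(t_0)}{t_0}=\max\Big\{\frac{q+1}2,\frac{p+3}4\Big\}\,\mu .
\]
\end{theorem}

In other words, the lead time needed to handle all sources of norm at most $A$ is $(1+o(1))\frac{\log A}{\gamma\mu}$ as $A\to\infty$. Theorem \ref{thm:main} follows from the next two results. The first is a lower bound for the sensitivity that holds for all controls, however large.

\begin{theorem}\label{thm:low}
Assume \textbf{(H1)}. There is $\Lambda>0$ with the following property. For all $T_1,\eps>0$ there are $c,C,A_*>0$ such that, for every $t_0\ge0$ and $A\ge A_*$, some bounded source $f\in\mathcal F(t_0,A)$ satisfies
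\begin{align}\label{eq:low}
\inf_{v\in L^2(Q_\omega)}|D\Phi(f+\one_\omega v)\mathbf 1|\ \ge\ c\,A^{1/\gamma-\eps}e^{-\Lambda t_0}-C(A^\eps+t_0).
\end{align}
If \textbf{(H2)} holds, $\Lambda$ can be replaced by $\mu$.
\end{theorem}

For small $\eps$ and fixed $t_0$, the right-hand side tends to infinity with $A$. Hence $\delta_\Phi(t_0)<\infty$ for all $t_0$ and $T_1$. So, for \eqref{eq:state}, no choice of $T$ and $M_1$ allows one to drop the smallness in \eqref{eq:small}, even if only approximate insensitization is required.

\begin{theorem}\label{thm:up}
Assume \textbf{(H1)} and fix $T_1>0$.
\begin{itemize}
\item[(a)] Assume \textbf{(H3)} and let $0<\alpha<\gamma\mu$. There are $t_*,C>0$ such that, if $t_0\ge t_*$ and $f\in\mathcal F(t_0,e^{\alpha t_0})$, then $\Phi$ is insensitized by a control with $\|v\|_{L^\infty}\le C$.
\item[(b)] Assume $\omega\cap\cO\ne\emptyset$ and $q\ge2$. There are $t_*,C>0$ such that, if $t_0\ge t_*$ and $f\in L^2(0,T;\LL^2)$ vanishes for $t<t_0$, then $\cJ$ is insensitized by a control with $\|v\|_{L^\infty}\le C$. In particular, $\delta_\cJ(t_0)=\infty$ for $t_0\ge t_*$.
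\end{itemize}
\end{theorem}

The mechanism is as follows. When $p\ge2$, the bulk part of $\Phi$ contributes at most $C(1+T)$ to $D\Phi(F)\mathbf 1$, whatever the control does. A boundary state made of many thin spikes contributes about $A^{1/\gamma}$. The control therefore has to damp the perturbation before the source acts, by means of the potential $g'(y)$. The Keller--Osserman bound \cite{Kel,Oss} limits the damping rate to $\mu$. Universal bounds of this kind are a known obstruction to the controllability of the state, see for example \cite{AT}. Driving the state away from zero in order to change the linearized equation is in the spirit of Coron's return method \cite{Cor}.

Section \ref{sec:pre} contains the existence results and the universal bounds. In Section \ref{sec:low} we construct the sources of Theorem \ref{thm:low}, and in Section \ref{sec:up} the pieces of the controls of Theorem \ref{thm:up}. The theorems are proved in Section \ref{sec:proof}, and Section \ref{sec:com} discusses their scope.

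\section{Existence results and universal bounds}\label{sec:pre}

\subsection{The linear system}

Let $V\ge0$ be bounded on $\Ob\times(0,T)$. The equation
\begin{align}\label{eq:lin}
\pt w+\cA w+Vw=0
\end{align}
has a unique solution in $\mathbb X$ for each $w(0)\in\LL^2$. It belongs to $\mathbb E$ if $w(0)\in\HH^1$, and it has this regularity away from $t=0$ in any case. The same is true with a right-hand side in $L^2(0,T;\LL^2)$, see \cite{MMS}. Testing the difference of a subsolution and a supersolution with its positive part gives the comparison principle for \eqref{eq:lin}, for \eqref{eq:abs} and for the equation of $U_k$. We use it freely.

Solutions of \eqref{eq:lin} satisfy
\begin{gather}
\frac12\frac{d}{dt}\|w\|^2+\cE(w,w)+\int_{\Ob}Vw^2\,dm=0,\label{eq:en}\\
\|w(t+1)\|_{\LL^\infty}\le C\|w(t)\|,\label{eq:ultra}
\end{gather}
with $C$ independent of $V$. Indeed, $|w(t+1)|\le e^{-\cA}|w(t)|$, and the Markov semigroup $e^{-t\cA}$ maps $\LL^2$ into $\LL^\infty$ because $\HH^1\hookrightarrow\LL^r$ for some $r>2$ \cite[Section 2.4]{Dav}.

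If $w(0)=\mathbf 1$, then $e^{-t\|V\|_\infty}\le w\le1$ and $\frac d{dt}\int w\,dm=-\int Vw\,dm$. By comparison with this solution and by \eqref{eq:en}, the bound $|w(0)|\le1$ implies
\begin{align}\label{eq:mass}
|w|\le1,\qquad\int_0^T\!\!\int_{\Ob}V|w|\,dm\,dt\le m(\Ob),\qquad\int_0^T\cE(w,w)\,dt\le m(\Ob).
\end{align}
Finally, if $0\le V_0\in L^\infty(\Omega)$ and $V_0\ne0$, the compactness of $\HH^1\hookrightarrow\LL^2$ gives $c>0$ such that
\begin{align}\label{eq:poin}
\cE(u,u)+\int_\Omega V_0u^2\,dx\ge c\|u\|^2\qquad\forall\,u\in\HH^1.
\end{align}

\subsection{The nonlinear system and the derivative of the sentinel}

For bounded $F$ and $y(0)$, truncation of $g$ and comparison give a unique bounded solution of \eqref{eq:abs}. It lies in $\mathbb E$ if $y(0)=0$. We use the inequality
\begin{align}\label{eq:mono}
|a|^{p-1}a-|b|^{p-1}b\ge2^{1-p}(a-b)^p\qquad(a\ge b)
\end{align}
and its analogue for $q$. For two solutions they give
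\begin{align}\label{eq:stab}
\|y-\hat y\|_{\mathbb X}^2+\|y-\hat y\|_{L^{p+1}(Q)}^{p+1}+\|y-\hat y\|_{L^{q+1}(\Sigma)}^{q+1}\le C_T\big(\|y(0)-\hat y(0)\|^2+\|F-\hat F\|^2_{L^2(0,T;\LL^2)}\big).
\end{align}
So the solution map extends continuously to $L^2$ data. The extension is the usual weak solution of the monotone problem \eqref{eq:abs}.

\begin{lemma}\label{lem:der}
For each $F\in L^2(0,T;\LL^2)$, $D\Phi(F)$ is a bounded linear form on $\LL^2$. For each $\zeta\in\LL^2$, the map $F\mapsto D\Phi(F)\zeta$ is continuous. If $F$ is bounded, then
\begin{align}\label{eq:der}
D\Phi(F)\zeta=\iint_{Q_\cO}yw\,dx\,dt+\iint_{\Sigma_\cG}\nG y\cdot\nG w\,dS\,dt,
\end{align}
where $y$ solves \eqref{eq:abs} with $y(0)=0$, and $w$ solves \eqref{eq:lin} with $V=g'(y)$ and $w(0)=\zeta$. The same holds for $\cJ$, with $yw$ in the last integral.
\end{lemma}

\begin{proof}
Let $\zeta$ be bounded, and let $w_V$ solve \eqref{eq:lin} with $w_V(0)=\zeta$. Since $|w_V|\le\|\zeta\|_{\LL^\infty}$, the energy estimate gives
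\[
\|w_V-w_{\hat V}\|_{\mathbb X}^2\le C_T\|\zeta\|_{\LL^\infty}^2\|V-\hat V\|_{L^1(0,T;\LL^1)}.
\]
Thus $V\mapsto w_V$ extends continuously to nonnegative integrable potentials. Let $y_\tau$ be the state with initial value $\tau\zeta$, and let $V_\tau:=\int_0^1g'((1-r)y+ry_\tau)\,dr$. By \eqref{eq:stab}, $V_\tau\in L^1(0,T;\LL^1)$ depends continuously on $(\tau,F)$. The identity $(y_\tau-y)/\tau=w_{V_\tau}$ holds for bounded $F$, and hence for all $F$. Therefore $(y_\tau-y)/\tau$ converges in $\mathbb X$ to $w_{g'(y)}$, which is linear in $\zeta$ and continuous in $F$.

By \eqref{eq:stab}, the difference quotients are Lipschitz functions of $\zeta\in\LL^2$, uniformly in $\tau$ and $F$. So these conclusions extend to all $\zeta\in\LL^2$. The lemma follows because $\Phi$ and $\cJ$ are continuous quadratic forms on $\mathbb X$.
\end{proof}

We call \eqref{eq:lin} with $V=g'(y)$ the \emph{equation linearized at $y$}. Since $p\ge2$, we have $|y|\le1+V$ in $Q$. Thus, for bounded $y$ and $|w(0)|\le1$, \eqref{eq:mass} gives
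\begin{align}\label{eq:bulk}
\iint_Q|yw|\,dx\,dt\le m(\Ob)(1+T).
\end{align}
If $q\ge2$, the same bound holds for the integral over $\Sigma$.

\begin{remark}
In \cite[(1.8)]{SCM} the bulk potential is printed as $p|y|^{p-2}y$, and similarly on the boundary. Differentiating the reaction gives $p|y|^{p-1}$. We work directly from Definition \ref{def:ins}, and our proofs use no result of \cite{SCM}.
\end{remark}

\subsection{Bounds that do not depend on the control}

The steady state $U_k$ is obtained by minimizing the strictly convex energy of its equation. Truncation shows that $0\le U_k\le k^{1/p}$, so $U_k\in\HH^2$. By comparison, $U_k$ is nondecreasing in $k$. Every $\xi\in C_c^\infty(\omega)$ is a subsolution for large $k$, so $U_k\to\infty$ locally uniformly in $\omega$. Outside $\overline\omega$ we have the following form of the Keller--Osserman estimate.

\begin{lemma}\label{lem:KO}
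Let $Y\in C^2(\overline Q)$ with $Y(0)=0$, and let $f:=\pt Y+\cA Y+g(Y)$. Let $v$ be bounded, and let $y$ solve \eqref{eq:abs} with $y(0)=0$. For every compact set $K\subset\Ob\setminus\overline\omega$,
\[
|y-Y|\le C_K\ \text{ on }K\times(0,T),\qquad U_k\le C_K\ \text{ on }K,\qquad\iint_\Sigma|\nG(y-Y)|^2\,dS\,dt\le CT.
\]
The constants do not depend on $Y$, $v$, $k$ or $T$.
\end{lemma}

\begin{proof}
Take $\xi\in C^\infty(\Ob;[0,1])$ with $\xi=0$ near $\overline\omega$ and $\xi=1$ near $K\cup\Gamma$. Put $\beta:=2/(p-1)$ and $B:=C_0(\xi+\eta)^{-\beta}$, where $0<\eta\le1$. Since $\beta p=\beta+2$, we can fix $C_0$, independent of $\eta$, such that $\Delta B\le2^{-p}B^p$. For small $\eta$ we then have
\[
-\Delta B+2^{1-p}B^p\ge2^{-p}B^p\ge\max\{k,\|v\|_{L^\infty}\}\one_\omega .
\]
Also, $B$ is constant near $\Gamma$. By \eqref{eq:mono}, $Y+B$ is a supersolution and $Y-B$ is a subsolution of \eqref{eq:abs}. Hence $|y-Y|\le B$, and likewise $U_k\le B$. On $K$ we have $B\le C_0$.

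Testing the equation of $y-Y$ with $\xi^2(y-Y)$ gives
\[
\iint_\Sigma|\nG(y-Y)|^2\,dS\,dt\le\iint_Q|\nabla\xi|^2|y-Y|^2\,dx\,dt .
\]
We conclude by applying the first bound on the support of $\xi$.
\end{proof}

The sequence $\mu_k$ is nondecreasing, and $\mu_1>0$ by \eqref{eq:poin}. It is bounded, by Lemma \ref{lem:KO} and the choice of a fixed $\varphi\in C_c^\infty(\Omega\setminus\overline\omega)$ in \eqref{eq:mu}. Thus $0<\mu<\infty$. By weak compactness of the minimizers in $\HH^1$ and monotone convergence, $\mu$ is also the minimum in \eqref{eq:mu} with $\lim_kU_k$ in place of $U_k$.

\section{Sources that cannot be insensitized}\label{sec:low}

Let $\Gamma_0$ be a connected component of $\Gamma$ that meets $\cG$, and let $s(x):=\operatorname{dist}(x,\Gamma_0)$. Fix $\rho_0>0$ so small that $\{x\in\Ob:s(x)\le3\rho_0\}$ does not meet $\overline\omega\cup(\Gamma\setminus\Gamma_0)$ and is parametrized by normal coordinates $(x',s)\in\Gamma_0\times[0,3\rho_0]$. Fix $x_0\in\Omega$ with $s(x_0)=2\rho_0$. A number $\rho\in(0,\rho_0]$ will be chosen in Lemma \ref{lem:har}. We put
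\[
\cN:=\{x\in\Ob:s(x)<\rho\},\qquad\Gamma':=\{x\in\Omega:s(x)=\rho\}.
\]

A \emph{profile} is a function $Y\in C^2(\overline Q)$ that vanishes for $t\le t_0$ and for $s\ge\rho/2$. In this section $Y$ is a profile, $f=\pt Y+\cA Y+g(Y)$, and $v$ is an arbitrary bounded control. We let $y$ be the state with $y(0)=0$, and $w$ the solution of the equation linearized at $y$ with $w(0)=\mathbf 1$. We write
\[
V:=g'(y),\qquad W(t):=w(x_0,t).
\]
No constant in this section depends on $Y$, $v$ or $t_0$.

\subsection{Harnack estimates up to the boundary}

We use the interior Harnack inequality \cite{Mos,AS} in the following form. Let $D\subset\mathbb R^d$ be open and connected, $K\subset D$ compact and $0<\sigma\le1$. If $u\ge0$ solves $\pt u-\Delta u+Vu=0$ in $D\times(-\infty,T]$ and $|V|\le M$, then
\begin{align}\label{eq:har}
\max_Ku(\cdot,t')\le C(D,K,M,\sigma)\min_Ku(\cdot,t)\qquad\text{for }\sigma\le t-t'\le2,\ t\le T.
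\end{align}
We extend $w$ by $1$ and $V$ by $0$ to negative times. Then $w$ remains a solution.

\begin{lemma}\label{lem:har}
There are $\Lambda>0$ and $\rho\in(0,\rho_0]$, independent of $T$, such that $W(t)\ge e^{-\Lambda(t+1)}$ on $[0,T]$ and the following holds. If $0<\sigma\le1$, $t,t'\in[0,T]$ and $\sigma\le t-t'\le2$, then
\begin{align}\label{eq:har2}
W(t')\le C_\sigma\,w(\cdot,t)\ \text{ on }\Gamma',\qquad w(\cdot,t')\le C_\sigma W(t)\ \text{ on }\cN.
\end{align}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:KO}, $V$ is bounded on $\{\rho/2<s<3\rho_0\}$ by a constant independent of $\rho$. Apply \eqref{eq:har} with $D=\{\rho_0<s<3\rho_0\}$, $K=\{x_0\}$ and $\sigma=1$, and iterate. This gives $\Lambda>0$, independent of $\rho$, such that
\begin{align}\label{eq:har3}
W(t')\le e^{\Lambda(t-t')}W(t)\qquad\text{for }t-t'\ge1 .
\end{align}
The choice $t'=-1$ proves the first claim.

Let $\psi:=3-s/\rho-s^2/\rho^2$, so that $1\le\psi\le3$ on $\overline\cN$. Fix $\rho$ so small that
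\[
-\Delta\psi\ge\frac2{\rho^2}-\frac C\rho\ge3\Lambda\ \text{ in }\cN\cap\Omega,\qquad\pnu\psi-\Delta_\Gamma\psi=\frac1\rho\ge3\Lambda\ \text{ on }\Gamma_0 .
\]
Then $e^{-\Lambda t}\psi$ is a supersolution of \eqref{eq:lin} in $\cN$ for every $V\ge0$.

Now apply \eqref{eq:har} with $D=\{\rho/2<s<3\rho_0\}$ and $K=\Gamma'\cup\{x_0\}$. We obtain the first inequality in \eqref{eq:har2}. Together with \eqref{eq:har3}, we also obtain
\[
w(x,t')\le C_\sigma e^{\Lambda(t-t')}W(t)\psi(x)
\]
for $x\in\Gamma'$ and $0\le t'\le t-\sigma$. If $C_\sigma\ge e^\Lambda$, this also holds for $x\in\cN$ and $t'=0$, by the first claim. By comparison it holds on $\cN\times[0,t-\sigma]$, which gives the second inequality in \eqref{eq:har2}.
\end{proof}

\begin{lemma}\label{lem:mu}
If \textbf{(H2)} holds, then $W(t_0)\ge ce^{-\mu t_0}$.
\end{lemma}

\begin{proof}
Let $\phi_k\ge0$ be a minimizer in \eqref{eq:mu}. The function $e^{-\mu_kt}\phi_k$ solves the equation linearized at $U_k$. By \eqref{eq:ultra}, $\phi_k\le C_1$ for a constant independent of $k$. If $k\ge\|v\|_{L^\infty}$, then $|y|\le U_k$ for $t\le t_0$, and so $V\le g'(U_k)$ for these times. Comparison gives
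\[
W(t_0)\ge C_1^{-1}e^{-\mu t_0}\phi_k(x_0).
\]
It remains to prove that $\liminf_k\phi_k(x_0)>0$.

Suppose that $\phi_k(x_0)\to0$ along a subsequence. By Lemma \ref{lem:KO}, \eqref{eq:har} and connectedness, $\phi_k\to0$ locally uniformly in $\Omega\setminus\overline\omega$. Moreover, $\int_\Omega pU_k^{p-1}\phi_k^2\,dx\le\mu$, so $\phi_k\to0$ in $L^2_{\rm loc}(\omega)$. Since $\phi_k\le C_1$ and $|\partial\omega|=0$, we get $\phi_k\to0$ in $L^2(\Omega)$. The sequence is bounded in $H^1(\Omega)$, so its traces tend to $0$ in $L^2(\Gamma)$. This contradicts $\|\phi_k\|=1$.
\end{proof}

\subsection{A boundary pulse}

Fix $0<\eps\le1/16$. To a large amplitude $a$ we associate the parameters
\[
\theta:=a^{-2\eps},\qquad\ell:=a^{-(\kappa-1)/2},\qquad N:=\frac1{\theta\ell},\qquad\lambda:=\frac{\ell^2}\theta .
\]
The pulse lasts for a time $\lambda$ and consists of spikes of width $1/N$ and spacing $\ell$. Since $\kappa\ge3/2$,
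\begin{align}\label{eq:par}
\theta\lambda=a^{1-\kappa},\qquad aN^2=a^{\kappa+4\eps},\qquad N^{-2}\le\ell^2\le\lambda\le N^{-1}.
\end{align}

Choose smooth coordinates $x'=(x_1,\dots,x_{d-1})\in[0,1]^{d-1}$ on a compact patch of $\cG\cap\Gamma_0$. Let $\chi\in C_c^\infty((0,1);[0,1])$ be equal to $1$ on $[1/4,3/4]$. On $\Gamma\times\mathbb R$ define
\[
u:=ab^4,\qquad b(x',t):=\chi(t/\lambda)\prod_{i=2}^{d-1}\chi(x_i)\sum_{n=0}^{\lfloor1/\ell\rfloor-1}\chi\big(N(x_1-n\ell)\big),
\]
with $b=0$ outside the patch. We extend $u$ to the bulk by means of the one-dimensional solution
\[
\Pi(u,s):=u\,(1+c_pu^{1/\beta}s)^{-\beta},\qquad\beta=\frac2{p-1},\qquad c_p:=(\beta(\beta+1))^{-1/2}.
\]
Let $\chi_0:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. The \emph{pulse of amplitude $a$} is
\[
P(x',s,t):=\chi_0(Ns)\,\Pi(u(x',t),s).
\]
It is nonnegative and supported in $\{s\le1/N\}\times(0,\lambda)$. It is of class $C^2$, because $u^{1/\beta}=a^{1/\beta}b^{2(p-1)}$ and $p\ge2$.

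\begin{lemma}\label{lem:pulse}
On $\Gamma$ we have $P=u$ and $\pnu P=\beta c_pu^{(p+1)/2}$. Moreover, with $C$ independent of $a$,
\begin{gather}
\|\pt P+\cA P+g(P)\|_{L^2(\mathbb R;\LL^2)}\le Ca^{\gamma+4\eps},\label{eq:p1}\\
\|\pt P\|_{L^1(\mathbb R;\LL^1)}+\|P^p-\Delta P\|_{L^1(\Omega\times\mathbb R)}\le C\theta a,\label{eq:p2}\\
\|g'(P)\|_{L^1(\mathbb R;\LL^1)}\le C.\label{eq:p3}
\end{gather}
\end{lemma}

\begin{proof}
Direct computation gives
\begin{gather*}
\partial_s\Pi=-\beta c_p\Pi^{(p+1)/2},\qquad\partial_s^2\Pi=\Pi^p,\qquad0\le\Pi\le u,\qquad\Pi^{p-1}\le(c_ps)^{-2},\\
|\partial_u\Pi|\le1,\qquad|u\,\partial_u^2\Pi|\le C,
\end{gather*}
and
\begin{align}\label{eq:int}
\int_0^\infty\!|\partial_s\Pi|\,ds=u,\qquad\int_0^\infty\!|\partial_s\Pi|^2\,ds\le Cu^{(p+3)/2},\qquad\int_0^\infty\!\Pi^{p-1}\,ds=\frac{u^{(p-1)/2}}{c_p}.
\end{align}
The boundary identities follow, since $\pnu=-\partial_s$.

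The first and second derivatives of $u$ in $x'$ are bounded by $CaN^2$, and so is $|\nabla_{x'}u|^2/u$. Hence the first and second derivatives of $P$ in $x'$ obey the same bound. Where $\chi_0(Ns)\ne1$, we have $\Pi^p+N|\partial_s\Pi|\le CaN^2$. In normal coordinates, $\Delta$ is the sum of $\partial_s^2+(\Delta s)\partial_s$ and a second-order operator in $x'$ with smooth coefficients. Therefore
\[
|P^p-\Delta P|\le C(aN^2+|\partial_s\Pi|),\qquad|\pt P|\le Ca/\lambda\le CaN^2 .
\]
These functions vanish unless $s\le1/N$ and $(x',t)$ lies in the support of $b$, whose measure is at most $C\theta\lambda$.

By \eqref{eq:par} and \eqref{eq:int}, the left-hand side of \eqref{eq:p2} is at most $C\theta\lambda(a/\lambda+aN+a)\le C\theta a$. That of \eqref{eq:p3} is at most $C\theta\lambda(a^{(p-1)/2}+a^{q-1})\le C$. Finally, $\pnu P+u^q\le Ca^\kappa$ and $(p+3)/2\le2\kappa$. So the square of the left-hand side of \eqref{eq:p1} is at most
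\[
C\theta\lambda(a^2N^4+a^{2\kappa})\le Ca^{\kappa+1+8\eps}.\qedhere
\]
\end{proof}

\subsection{A sequence of pulses}

The estimate for one pulse has an error term that involves $W$ at a later time. We cannot compare it with the main term, because the control may make $W$ increase quickly. Instead, we let a second, smaller pulse dominate this error, and we repeat.

\begin{proposition}\label{prop:casc}
Let $T_1>0$ and $0<\eps\le1/16$. There are $a_*,c,C>0$ with the following property. For all $a\ge a_*$ and $t_0\ge0$ there is a profile $Y$, with $Y|_\Sigma$ supported in $\Sigma_\cG$, such that $\|f\|_{L^2(0,T;\LL^2)}\le Ca^{\gamma+4\eps}$ and, for every bounded control,
\begin{align}\label{eq:casc}
-\iint_\Sigma\nG Y\cdot\nG w\,dS\,dt\ge c\,a\,W(t_0)-Ca^\eps .
\end{align}
\end{proposition}

\begin{proof}
Fix an integer $J$ with $(1-\eps)^J\le\eps$, and set
\[
\sigma:=\frac{\min\{1,T_1\}}{4J},\qquad t_j:=t_0+4j\sigma,\qquad a_j:=a^{(1-\eps)^j}\qquad(0\le j\le J).
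\]
For $j<J$, let $P_j$ be the pulse of amplitude $a_j$, translated in time to the interval $I_j:=(t_j+2\sigma,t_j+2\sigma+\lambda_j)$. Its parameters and its trace $u_j$ carry the index $j$. For large $a$ we have $\lambda_j\le\sigma$ and $1/N_j\le\rho/2$. Then $Y:=\sum_{j<J}P_j$ is a profile, and its terms have disjoint supports in time. The bound for $f$ follows from \eqref{eq:p1}.

By Lemma \ref{lem:KO}, $|y-P_j|\le C$ on $\cN\times(t_j,t_{j+1})$. Hence \eqref{eq:p3} gives
\begin{align}\label{eq:Vint}
\int_{t_j}^{t_{j+1}}\!\!\int_\cN V\,dm\,dt\le C.
\end{align}
By Lemma \ref{lem:har}, with $w_j:=W(t_j)/C_\sigma$,
\begin{align}\label{eq:two}
w\ge w_j\ \text{ on }\Gamma'\times[t_j+\sigma,t_{j+1}],\qquad w\le C_\sigma W(t_{j+1})\ \text{ on }\cN\times I_j .
\end{align}
The proof of \eqref{eq:casc} has four steps.

\smallskip
\noindent$\bullet$ \textit{Step 1: A logarithmic estimate.} We follow the idea of Moser \cite{Mos}. For $t\in[t_j+\sigma,t_{j+1}]$, define on $\cN$
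\[
Z:=\Big(\log\frac{w_j}w\Big)_+,\qquad\varphi:=\Big(\frac1w-\frac1{w_j}\Big)_+,\qquad\Theta(t):=\int_\cN(Z-1+e^{-Z})\,dm .
\]
The function $w\in\mathbb E$ has a positive lower bound, and $Z$ and $\varphi$ vanish on $\Gamma'$. So their extensions by zero belong to $\HH^1$. Testing \eqref{eq:lin} with $\varphi$ gives
\begin{align}\label{eq:log}
\Theta'+\cE(Z,Z)=\int_\cN Vw\varphi\,dm\le\int_\cN V\,dm .
\end{align}
We have $0\le\Theta\le\int_\cN Z\,dm\le\Theta+m(\Ob)$. The Poincar\'e and trace inequalities give $\cE(Z,Z)\ge c\,\Theta^2$. Hence the function
\[
\widetilde\Theta(t):=\Theta(t)-\int_{t_j+\sigma}^t\int_\cN V\,dm\,dt'
\]
satisfies $\widetilde\Theta'\le-c\,(\widetilde\Theta_+)^2$. Whatever its initial value, $\widetilde\Theta\le1/(c\sigma)$ for $t\ge t_j+2\sigma$. With \eqref{eq:Vint} and \eqref{eq:log} we obtain
\begin{align}\label{eq:log2}
\sup_{t\in I_j}\int_{\Gamma_0}Z\,dS+\int_{I_j}\!\int_{\Gamma_0}|\nG Z|^2\,dS\,dt\le C.
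\end{align}

\smallskip
\noindent$\bullet$ \textit{Step 2: A lower bound on the spikes.} Let $E_j:=\{u_j=a_j\}\subset\Gamma_0\times I_j$. Its measure is at least $c\,\theta_j\lambda_j$. On each cell $[n\ell_j,(n+1)\ell_j]$ in the variable $x_1$, for almost all values of the other variables,
\[
\sup Z\le\frac1{\ell_j}\int Z\,dx_1+\int|\partial_{x_1}Z|\,dx_1 .
\]
The set $E_j$ meets such a cell in a set of length at most $\theta_j\ell_j$. We sum over the cells, integrate, and use \eqref{eq:log2} and $\ell_j^2\le\lambda_j$:
\[
\iint_{E_j}Z\,dS\,dt\le C\theta_j\int_{I_j}\!\int_{\Gamma_0}\big(Z+\ell_j|\nG Z|\big)\,dS\,dt\le C\theta_j(\lambda_j+\ell_j\lambda_j^{1/2})\le C\theta_j\lambda_j .
\]
So the mean of $Z$ over $E_j$ is bounded. Since $w\ge w_je^{-Z}$, Jensen's inequality and \eqref{eq:par} give
\begin{align}\label{eq:mainterm}
\iint_\Sigma u_j^\kappa\,w\,dS\,dt\ge c\,a_j^\kappa\theta_j\lambda_jw_j\ge c\,a_jW(t_j).
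\end{align}

\smallskip
\noindent$\bullet$ \textit{Step 3: The contribution of one pulse.} Test \eqref{eq:lin} with $P_j$, and integrate by parts in time and in the bulk:
\begin{align*}
-\iint_\Sigma\nG u_j\cdot\nG w\,dS\,dt={}&\iint_Qw\,(-\pt P_j-\Delta P_j+VP_j)\,dx\,dt\\
&+\iint_\Sigma w\,(-\pt u_j+\pnu P_j+Vu_j)\,dS\,dt.
\end{align*}
The integrands are supported in $\cN\times I_j$, where $|y-P_j|\le C$. As $p>1$, we have $p|y|^{p-1}\ge P_j^{p-1}$ as soon as $P_j$ exceeds a fixed constant. Hence $VP_j\ge P_j^p-C$ in the bulk. In the same way, $Vu_j\ge u_j^q-C$ on the boundary. By Lemma \ref{lem:pulse} and the definition of $\kappa$,
\[
\pnu P_j+Vu_j\ge c\,u_j^\kappa-C .
\]
Using $0\le w\le1$, \eqref{eq:p2}, \eqref{eq:two} and \eqref{eq:mainterm}, we find $c_1,C_1>0$ such that
\begin{align}\label{eq:onepulse}
-\iint_\Sigma\nG u_j\cdot\nG w\,dS\,dt\ge c_1a_jW(t_j)-C_1\theta_ja_jW(t_{j+1})-C_1 .
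\end{align}

\smallskip
\noindent$\bullet$ \textit{Step 4: Summation.} We have $\theta_ja_j=a_j^{-\eps}a_{j+1}$. For large $a$ it follows that $C_1\theta_ja_j\le c_1a_{j+1}$ for all $j<J$. The sum of the inequalities \eqref{eq:onepulse} then telescopes:
\[
-\iint_\Sigma\nG Y\cdot\nG w\,dS\,dt\ge c_1aW(t_0)-c_1a_JW(t_J)-C_1J .
\]
Since $a_J\le a^\eps$ and $W\le1$, this proves \eqref{eq:casc}.
\end{proof}

\section{Construction of insensitizing controls}\label{sec:up}

\subsection{The sensitivity created by the source}

The next lemma shows that the exponent $1/\gamma$ reached by the pulses cannot be increased.

\begin{lemma}\label{lem:src}
Assume that $\cG$ is Lipschitz. Let $\eps>0$ and $M,A,t_0\ge1$. Let $F$ be bounded with $\|F\|_{L^2(t_0,T;\LL^2)}\le A$, and let $y$ be a bounded solution of \eqref{eq:abs} on $(t_0-1,T)$ with $|y|\le M$ for $t\le t_0$. If $w$ solves the equation linearized at $y$ and $|w(t_0-1)|\le1$, then
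\[
\Big|\int_{t_0}^T\!\!\int_\cG\nG y\cdot\nG w\,dS\,dt\Big|\le CA^{1/\gamma+\eps}.
\]
The constant may depend on $M$, $\eps$ and $T_1$, but not on $A$, $F$ or $t_0$.
\end{lemma}

\begin{proof}
Put $a:=MA^{1/\gamma}$ and write
\[
y=y^a+(y-a)_+-(-y-a)_+,\qquad|y^a|\le a .
\]

\noindent$\bullet$ \textit{Step 1: Large values.} Let $\psi\ge0$ solve $\pt\psi-\Delta\psi=|F|$ in $\Omega\times(t_0,T)$, with zero initial and Dirichlet data. Then $\|\pnu\psi\|_{L^2(\Gamma\times(t_0,T))}\le CA$, and
\[
(\pt+\cA)(y-\psi)+g(y)=(F-|F|,\ F_\Gamma-\pnu\psi).
\]
We test with $G:=(y-\psi-a)_+$. This function vanishes at $t_0$ and equals $(y-a)_+$ on $\Gamma$. Where $G>0$, we have $y\ge a+G$. Therefore
\begin{align*}
\mathcal I&:=\int_{t_0}^T\Big(\cE(G,G)+a^{p-1}\|G\|_{L^2(\Omega)}^2+a^{q-1}\|G\|_{L^2(\Gamma)}^2\Big)dt\le CA\,\|G\|_{L^2(\Gamma\times(t_0,T))}.
\end{align*}
The trace inequality $\|G\|^2_{L^2(\Gamma)}\le C\|G\|_{L^2(\Omega)}\|G\|_{H^1(\Omega)}$ and $a\ge1$ give
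\[
a^{(p-1)/2}\|G\|_{L^2(\Gamma)}^2\le C\big(\|\nabla G\|_{L^2(\Omega)}^2+a^{p-1}\|G\|_{L^2(\Omega)}^2\big).
\]
Hence $a^{\kappa-1}\|G\|_{L^2(\Gamma\times(t_0,T))}^2\le C\mathcal I$, and so
\[
\mathcal I^{1/2}\le CAa^{(1-\kappa)/2}\le CA^{1/\gamma}.
\]
By \eqref{eq:mass} and the Cauchy--Schwarz inequality, $(y-a)_+$ contributes at most $CA^{1/\gamma}$. By symmetry, so does $(-y-a)_+$.

\smallskip
\noindent$\bullet$ \textit{Step 2: Second derivatives of $w$.} In this step the time interval is $(t_0-1,T)$, and $V=g'(y)$. Let $r_0:=\min\{2,\frac{p+1}{p-1},\frac{q+1}{q-1}\}>1$. By \eqref{eq:mass}, and by \eqref{eq:stab} applied on $(t_0,T)$,
\[
\iint|Vw|\,dm\,dt\le C,\qquad\iint|Vw|^{r_0}\,dm\,dt\le CA^2 .
\]
By H\"older's inequality we can fix $r\in(1,r_0)$ such that $\|Vw\|_{L^r(\LL^r)}\le CA^\eps$.

Let $u:=\vartheta(t)w$, where $\vartheta$ is smooth, vanishes near $t_0-1$ and equals $1$ for $t\ge t_0$. Then $u$ has the regularity of $\mathbb E$, and $h:=\pt u+\cA u$ satisfies $\|h\|_{L^r(\LL^r)}\le CA^\eps$. Denote by $\|\cdot\|_{r,\Omega}$ the norm of $W^{1,r}(L^r(\Omega))\cap L^r(W^{2,r}(\Omega))$, and define $\|\cdot\|_{r,\Gamma}$ similarly. Both norms of $u$ are finite, since $r\le2$. The classical $L^r$ estimates for the heat equation on $\Gamma$ and for the Dirichlet problem in $\Omega$ \cite[Chapter IV]{LSU} give
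\[
\|u\|_{r,\Gamma}\le CA^\eps+C\|\pnu u\|_{L^r(L^r(\Gamma))},\qquad\|u\|_{r,\Omega}\le CA^\eps+C\|u\|_{r,\Gamma}.
\]
For the second estimate, we first subtract from $u$ a cut-off extension of its trace along the normals. For every $\eta>0$,
\[
\|\pnu u\|_{L^r(\Gamma)}\le\eta\|u\|_{W^{2,r}(\Omega)}+C_\eta\|u\|_{L^r(\Omega)} .
\]
Taking $\eta$ small and using $|w|\le1$, we obtain $\|w\|_{L^r(t_0,T;W^{2,r}(\Gamma))}\le CA^\eps$.

\smallskip
\noindent$\bullet$ \textit{Step 3: Bounded values.} Green's formula on the Lipschitz set $\cG$ and the trace theorem give
\[
\Big|\int_\cG\nG y^a\cdot\nG w\,dS\Big|\le a\big(\|\Delta_\Gamma w\|_{L^1(\cG)}+\|\nG w\|_{L^1(\partial\cG)}\big)\le Ca\|w\|_{W^{2,r}(\Gamma)} .
\]
We integrate in time and apply Step 2.
\end{proof}

\subsection{Two damping phases}

A constant control damps perturbations at the rate $\mu_k$.

\begin{lemma}\label{lem:sat}
Let $y$ solve \eqref{eq:abs} for $t>0$, with $F=k\one_\omega$ and $y(0)=0$. Then $0\le y\le k^{1/p}$ and $\int_t^{t+1}\cE(y,y)\le C_k$ for all $t\geq 0$. Every solution of the equation linearized at $y$ satisfies
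\[
\|w(t)\|\le C_ke^{-\mu_kt}\|w(0)\| .
\]
\end{lemma}

\begin{proof}
Comparison gives $0\le y\le U_k$, and testing with $y$ gives the bound for $\cE(y,y)$. The difference $U_k-y$ solves \eqref{eq:lin} with the potential $\int_0^1g'((1-r)y+rU_k)\,dr$, which is at least $U_k^{p-1}$ in $\Omega$. By \eqref{eq:en}, \eqref{eq:poin} and \eqref{eq:ultra}, this difference decays exponentially in $\LL^\infty$. Since $g'$ is locally H\"older continuous, the function $e_k(t):=\|g'(y(t))-g'(U_k)\|_{\LL^\infty}$ is integrable on $(0,\infty)$. By \eqref{eq:en} and \eqref{eq:mu},
\[
\frac12\frac d{dt}\|w\|^2\le(-\mu_k+e_k(t))\|w\|^2,
\]
and Gronwall's lemma completes the proof.
\end{proof}

The constant control creates a sensitivity of its own, which is bounded but need not be small. We reduce it with a rapidly oscillating state, which damps perturbations and contributes little to \eqref{eq:der}.

A function $h\in C^2(\Ob\times[t',t''])$ will be called a \emph{loop} if it vanishes at $t'$, at $t''$, and for $x$ outside a compact subset of $\omega\cap\cO$. In the absence of a source, a loop is the state produced by the bounded control $\pt h-\Delta h+|h|^{p-1}h$.

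\begin{lemma}\label{lem:osc}
Assume $\omega\cap\cO\ne\emptyset$ and let $\eta>0$. There are an integer $T_0>1$ and a loop $h$ on $[1,T_0]$ such that every solution of the equation linearized at $h$ satisfies
\[
\|w(T_0)\|+\Big|\int_1^{T_0}(h,w)\,dt\Big|\le\eta\|w(1)\| .
\]
\end{lemma}

\begin{proof}
Take $h:=\xi(x)\sin(2\pi nt)$, where $0\ne\xi\in C_c^\infty(\omega\cap\cO)$ and $n\ge1$ is an integer. By \eqref{eq:en} and \eqref{eq:poin},
\[
\frac d{dt}\|w\|^2\le-c\,|\sin(2\pi nt)|^{p-1}\|w\|^2 .
\]
So we can fix $T_0$, independent of $n$, such that $\|w(T_0)\|\le\frac\eta2\|w(1)\|$. The function $t\mapsto(\xi,w)$ and its derivative $(\Delta\xi-g'(h)\xi,w)$ are bounded by $C\|w(1)\|$, uniformly in $n$. An integration by parts in time bounds the integral by $CT_0n^{-1}\|w(1)\|$. We take $n$ large.
\end{proof}

\subsection{Exact cancellation of a small sensitivity}

We use the null controllability of the linear equation, with the usual bound on its cost. For every nonempty open set $\omega_1\Subset\Omega$ there is $C>0$ such that, for $0<\lambda\le1$, each $u^0\in\LL^2$ is driven to zero at time $\lambda$ under
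\begin{align}\label{eq:null}
\pt u+\cA u=\one_{\omega_1}\hat v\qquad\text{by a control with}\qquad\|\hat v\|_{L^2}\le e^{C/\lambda}\|u^0\| .
\end{align}
This is the standard consequence of the Carleman estimate of \cite{MMS}, whose dependence on the time horizon is recorded in \cite[Lemma 3.2]{BCMO}. In the next proof, the smoothing of the control follows \cite{BGP,GP}, and the iteration on shrinking intervals is in the spirit of \cite{LTT}.

\begin{lemma}\label{lem:exact}
Assume $\omega\cap\cO\ne\emptyset$. There is $\eps_0>0$ such that, for every $z\in\LL^2$ with $\|z\|\le\eps_0$, there is a loop $h$ on $[0,1]$ with $\|h\|_{C^2}\le1$ and
\[
\int_0^1(h,w)\,dt+(z,w(1))=0
\]
for every solution $w$ of the equation linearized at $h$.
\end{lemma}

\begin{proof}
It suffices to find a loop $h$ with $\|h\|_{C^2}\le1$ for which the solution of
\begin{align}\label{eq:bil}
\pt u+\cA u+g'(h)u=h
\end{align}
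with $u(0)=z$ satisfies $u(1)=0$. Indeed, differentiating $(u(1-t),w(t))$ shows that $h(1-\cdot)$ then has the required property.

\smallskip
\noindent$\bullet$ \textit{Step 1: Smooth linear controls.} Let $u^0\in\LL^2$ and $0<\lambda\le1$. Fix a ball $\omega_1\Subset\omega\cap\cO$ and $\xi\in C_c^\infty(\omega\cap\cO)$ with $\xi=1$ near $\overline{\omega_1}$. Put $\bar u:=e^{-t\cA}u^0$. Apply \eqref{eq:null} on $(\lambda/3,2\lambda/3)$ to obtain a controlled solution $u^*$ that equals $\bar u$ for $t\le\lambda/3$ and vanishes for $t\ge2\lambda/3$. Let $\vartheta$ be a fixed smooth function of $t/\lambda$, equal to $1$ for $t\le\lambda/3$ and to $0$ for $t\ge2\lambda/3$. Then $\tilde u:=(1-\xi)u^*+\xi\vartheta\bar u$ joins $u^0$ to $0$ and solves $\pt\tilde u+\cA\tilde u=h$, where
\[
h:=\xi\vartheta'\bar u+2\nabla\xi\cdot\nabla(u^*-\vartheta\bar u)+(\Delta\xi)(u^*-\vartheta\bar u).
\]
This function is supported in $\operatorname{supp}\xi\times[\lambda/3,2\lambda/3]$. The function $\bar u$ solves the homogeneous heat equation in $\Omega$, and $u^*$ solves it near $\operatorname{supp}\nabla\xi$. Interior estimates, whose constants are polynomial in $1/\lambda$, show that $h$ is smooth and
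\[
\|h\|_{C^2}+\sup_t\|\tilde u(t)\|\le e^{C_1/\lambda}\|u^0\| .
\]
Let $u$ solve \eqref{eq:bil} with this $h$ and $u(0)=u^0$. Then $u-\tilde u$ starts from zero and solves \eqref{eq:bil} with right-hand side $-g'(h)\tilde u$. Hence
\begin{align}\label{eq:quad}
\|u(\lambda)\|\le p\,\big(e^{C_1/\lambda}\|u^0\|\big)^p .
\end{align}

\smallskip
\noindent$\bullet$ \textit{Step 2: Iteration.} Divide $[0,1)$ into consecutive intervals of lengths $\lambda_n:=\frac13(\frac23)^n$, $n\ge0$. On each one, apply Step 1 to the value of $u$ at its left endpoint. Let $M:=4C_1+2\log p$ and $\eps_0:=e^{-M/\lambda_0}$. Suppose that $\|u\|\le e^{-M/\lambda_n}$ at the start of the $n$th interval. By \eqref{eq:quad} and $p\ge2$, at its end we have
\[
\|u\|\le p\,e^{-2(M-C_1)/\lambda_n}\le e^{-3M/(2\lambda_n)}=e^{-M/\lambda_{n+1}}.
\]
So the bound holds for all $n$. On the $n$th interval $\|h\|_{C^2}\le e^{-(M-C_1)/\lambda_n}$, which is at most $1$ and tends to zero. Thus $h$ is a loop on $[0,1]$, and $u(1)=0$ by continuity.
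\end{proof}

\section{Proof of the main results}\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
It suffices to treat $\eps\le1/4$. Apply Proposition \ref{prop:casc} with $\eps/4$ in place of $\eps$. For large $A$, choose $a=c\,A^{1/(\gamma+\eps)}$, with $c\le1$ so small that $f\in\mathcal F(t_0,A)$. Then $c\,A^{1/\gamma-\eps}\le a\le A$.

Let $v$ be bounded. Since $Y|_\Sigma$ is supported in $\Sigma_\cG$, formula \eqref{eq:der} reads
\[
D\Phi(f+\one_\omega v)\mathbf 1=\iint_{Q_\cO}yw+\iint_{\Sigma_\cG}\nG(y-Y)\cdot\nG w+\iint_\Sigma\nG Y\cdot\nG w .
\]
The first term is at most $C(1+T)$, by \eqref{eq:bulk}. The second is at most $CT^{1/2}$, by Lemma \ref{lem:KO} and \eqref{eq:mass}. With \eqref{eq:casc} we obtain
\[
-D\Phi(f+\one_\omega v)\mathbf 1\ge c\,A^{1/\gamma-\eps}W(t_0)-C(A^\eps+t_0).
\]
We bound $W(t_0)$ from below by Lemma \ref{lem:har}, or by Lemma \ref{lem:mu} under \textbf{(H2)}. Neither the source nor the resulting bound depends on $v$. By the continuity in Lemma \ref{lem:der}, the bound extends to all $v\in L^2(Q_\omega)$.
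\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:up}]
(a) Choose $k$ and $\eps>0$ such that $\alpha(1/\gamma+\eps)<\mu_k$, and put $A:=e^{\alpha t_0}$. For a number $T_0$ to be fixed and $t_0\ge T_0+2$, the control has four phases:
\begin{itemize}
\item on $(0,1)$ it produces a loop given by Lemma \ref{lem:exact};
\item on $(1,T_0)$ it produces the loop of Lemma \ref{lem:osc};
\item on $(T_0,t_0)$ it equals $k$;
\item on $(t_0,T)$ it vanishes.
\end{itemize}
We have $y(1)=y(T_0)=0$, so neither loop affects the state at later times. We can therefore choose the phases in reverse order. Let $S(t',t'')$ denote the right-hand side of \eqref{eq:der} with the time integrals restricted to $(t',t'')$.

Suppose first that $f$ is bounded. Splitting $(T_0,t_0)$ into intervals of length at most one and using Lemma \ref{lem:sat} and \eqref{eq:en}, we get
\[
|S(T_0,t_0)|\le C\sum_{j\ge0}e^{-\mu_kj}\|w(T_0)\| .
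\]
By \eqref{eq:ultra} and Lemma \ref{lem:sat},
\[
\|w(t_0-1)\|_{\LL^\infty}\le Ce^{-\mu_k(t_0-T_0)}\|w(T_0)\| .
\]
Apply \eqref{eq:bulk} on $(t_0-1,T)$ and Lemma \ref{lem:src} with $M=k^{1/p}$. This gives
\begin{align}\label{eq:tail}
|S(T_0,T)|\le C_2\big(1+A^{1/\gamma+\eps}e^{-\mu_k(t_0-T_0)}\big)\|w(T_0)\|,
\end{align}
where $C_2\ge1$ does not depend on $T_0$, $t_0$ or $f$.

Now fix $T_0$ and the second phase by Lemma \ref{lem:osc}, with $\eta:=\eps_0/(2C_2)$. By the choice of $k$ and $\eps$, there is $t_*\ge T_0+2$ such that the bracket in \eqref{eq:tail} is at most $2$ for $t_0\ge t_*$. For these $t_0$,
\[
|S(1,T)|\le|S(1,T_0)|+2C_2\|w(T_0)\|\le\eps_0\|w(1)\| .
\]

For any $f\in\mathcal F(t_0,A)$, let $z(f)\in\LL^2$ represent the derivative of the sentinel for the problem posed on $(1,T)$, with the control just described. For bounded $f$ we have $S(1,T)=(z(f),w(1))$, and so $\|z(f)\|\le\eps_0$. Moreover, for any loop $h$ in the first phase,
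\begin{align}\label{eq:split}
D\Phi(f+\one_\omega v)\zeta=\int_0^1(h,w)\,dt+(z(f),w(1)),
\end{align}
where $w$ solves the equation linearized at $h$ with $w(0)=\zeta$. By truncation of $f$ and Lemma \ref{lem:der}, both the bound for $z(f)$ and \eqref{eq:split} hold for all $f\in\mathcal F(t_0,A)$.

We take for $h$ the loop that Lemma \ref{lem:exact} associates with $z(f)$. Then \eqref{eq:split} vanishes for every $\zeta$. Only this phase depends on $f$, and $\|h\|_{C^2}\le1$. Hence $\|v\|_{L^\infty}$ is bounded independently of $f$ and $t_0$.

\smallskip
(b) Take $k=1$, and define $S$ from $\cJ$. Since $q\ge2$, the estimate \eqref{eq:bulk} also bounds the boundary part of $S(t_0,T)$, so Lemma \ref{lem:src} is not needed. Thus \eqref{eq:tail} holds for every bounded source vanishing for $t<t_0$, with $1$ in place of $A^{1/\gamma+\eps}$. The rest of the proof is unchanged, with $t_*=T_0+2$.
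\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Theorem \ref{thm:up}(a) gives $\liminf t_0^{-1}\log\delta_\Phi(t_0)\ge\gamma\mu$. Let $\alpha>\gamma\mu$, and choose $\eps>0$ such that $\alpha(1/\gamma-\eps)-\mu>\alpha\eps$. With $A=e^{\alpha t_0}$ and $\Lambda=\mu$, the right-hand side of \eqref{eq:low} is positive for large $t_0$. Hence $\delta_\Phi(t_0)\le e^{\alpha t_0}$ for large $t_0$, and the theorem follows.
\end{proof}

\section{Further comments}\label{sec:com}

\subsection{On the observed part of the boundary}

The Lipschitz regularity of $\cG$ is used only in Step 3 of Lemma \ref{lem:src}. For an arbitrary open set $\cG$, the estimates \eqref{eq:mass} and \eqref{eq:stab} and the Cauchy--Schwarz inequality give that lemma with $CA$ in place of $CA^{1/\gamma+\eps}$. So under \textbf{(H1)}, \textbf{(H2)} and $\omega\cap\cO\ne\emptyset$, the proofs above yield
\[
\mu\le\liminf_{t_0\to\infty}\frac{\log\delta_\Phi(t_0)}{t_0}\le\limsup_{t_0\to\infty}\frac{\log\delta_\Phi(t_0)}{t_0}\le\gamma\mu .
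\]
The lead time is therefore logarithmic for every nonempty open $\cG$. We do not know whether an irregular $\cG$ can change the constant.

\subsection{On the remaining hypotheses}

The condition $p\ge2$ covers all the exponents of \cite{SCM}. It is what gives the universal bound \eqref{eq:bulk}, and we make no claim for $p<2$. We have taken $\Gamma$ smooth and the linear potentials of \cite{SCM} equal to zero. With a negative potential the mass estimate \eqref{eq:mass} is no longer uniform in time, and we have not determined the rate in that case. Finally, Theorem \ref{thm:main} identifies $\delta_\Phi(t_0)$ only up to a factor $e^{o(t_0)}$, whose size remains open.

\end{document}
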